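\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{mathrsfs}
\usepackage{theorem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
{\theorembodyfont{\rmfamily} \newtheorem{rem}[thm]{Remark}}
{\theorembodyfont{\rmfamily} \newtheorem{exam}{Example}[section]}

\newcommand{\ra}{\rightarrow}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\S{\mathcal S}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\sA{\mathscr A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newcommand{\fin}{\hspace*{\fill}\rule{0.3em}{1ex}}
\newenvironment{proof}{{\bf \noindent Proof.}}{\fin\medskip}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Algebraic stability of regime-switching contraction semigroups}
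\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite irreducible Markov chain switches a linear system between contraction semigroups on a Hilbert space whose generators differ by bounded operators. We determine how much algebraic decay survives the switching, in mean square and for initial values in the common domain. Under a polynomial Weyl bound, if one regime decays with order $\gamma>2$, then the switched system decays with order at least $\gamma/2$, whatever the other regimes and the jump rates are. It is even enough that one open-loop switching rule with linearly many switches has order $\gamma$. The result is optimal. The order $\gamma/2$ is attained; for every $\gamma\in(0,2]$ there is a system which does not decay although all its regimes have order $\gamma$; and the Weyl bound cannot be dropped. When the regimes differ only by bounded nonnegative damping terms, there is no loss and no threshold, and no Weyl bound is needed: the switched system has the same regularly varying decay rates as the averaged one. In particular, randomly interrupting a bounded nonnegative feedback preserves its polynomial or logarithmic decay rate.
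\end{abstract}

\section{Introduction}

This paper asks how fast a randomly switched system decays when its best regime is only algebraically stable. Most of the stability theory of regime-switching processes concerns exponential decay; see the monographs \cite{CFT,MY,YZ}. Switching between stable regimes may produce an unstable system, and the outcome may depend delicately on the jump rates \cite{BBMZ,LMR14}. A common Lyapunov function changes this picture. J. Li and J. Shao \cite{LS} proved, for diffusions in $\R^d$, that if such a function decays exponentially in one regime and does not grow in the others, then the switched process is exponentially stable for every irreducible $Q$-matrix. They also estimated the decay order of a mixture of algebraically stable regimes. There the algebraic decay comes from a dissipation rate $\psi(t)$ which tends to zero, with $\int_0^\infty\psi(t)\d t=\infty$.

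It is natural to ask whether one algebraically stable regime suffices in the same way when the slow decay is a property of the dynamics itself and no rate $\psi(t)$ is given. For autonomous linear equations this situation arises only in infinite dimensions, where it is very common. Damped waves with trapped rays are the standard example. For a single regime the decay is well understood, through the resolvent criteria of Batty and Duyckaerts \cite{BD} and of Borichev and Tomilov \cite{BT}; see also \cite{CPSST}. These criteria do not apply to a switched system. Neither does the method of \cite{LS}, since the energy of such a regime satisfies no pointwise Lyapunov inequality with a strictly negative rate.

Let us describe the closest earlier work in infinite dimensions. Lawley, Mattingly and Reed \cite{LMR15} treated random switching between flows which contract on average, and obtained geometric rates. Hante, Sigalotti and Tucsnak \cite{HST} gave conditions for exponential, strong and weak stability under deterministic intermittent damping. Paunonen and Seifert \cite{PS} obtained rates for time-periodic systems through the monodromy operator, and Kleinhenz \cite{Kl} studied uniform decay rates for waves with time-dependent damping. We know of no earlier general result which transfers a non-uniform decay rate from a regime to a Markov-switched system.

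We consider the equation
\begin{equation}\label{1.1}
\d X_t=A_{\La_t}X_t\,\d t,\qquad X_0=x,
\end{equation}
in a separable complex Hilbert space $\cH$. Here $(\La_t)$ is a Markov chain on $\S=\{1,\ldots,N\}$ with irreducible $Q$-matrix $Q=(q_{ij})$ and invariant distribution $\pi$. A scalar multiplicative noise can be added; see Remark \ref{r-noise}. We use the following conditions.
\begin{itemize}
\item[(A1)] Each $A_i$ generates a strongly continuous contraction semigroup.
\item[(A2)] The $A_i$ have a common domain $\cD$, and each $A_i-A_j$ extends to a bounded operator. We put $\|x\|_\cD=\|x\|+\|A_1x\|$.
\item[(A3)] There are $C,\kappa>0$ and orthogonal projections $P_n$ of rank at most $n$ such that $\|x-P_nx\|\leq Cn^{-\kappa}\|x\|_\cD$ for $x\in\cD$, $n\geq1$.
\end{itemize}
Condition (A1) says that $\|x\|^2$ is a common Lyapunov function. Condition (A3) is a polynomial Weyl bound, which holds for the usual wave, plate and Schr\"odinger equations on compact manifolds. We say that a system has order $\gamma$ if, roughly, $\sup_{\|x\|_\cD\leq1}\E\|X_t\|^2$ behaves like $t^{-\gamma+o(1)}$; see Definition \ref{d-1}. Two examples show what is at stake.

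\begin{exam}\label{ex-1}
On the torus $(\R/2\pi\mathbb Z)^2$ consider
\begin{equation}\label{1.2}
\partial_t^2u-\Delta u+b_{\La_t}(y)\,\partial_tu=0,\qquad b_1(y)=|\sin(y_1/2)|^{2\nu},\quad \nu>0.
\end{equation}
The other coefficients $b_i$ are arbitrary bounded complex functions with $\re b_i\geq0$. Conditions (A1)--(A3) hold in the energy space $(H^1/\C)\times L^2$. By L\'eautaud and Lerner \cite[Theorems 1.6 and 1.7]{LL}, the energy in regime 1 is $O(t^{-2-2/\nu})$ for data in $H^2\times H^1$, and this exponent is optimal. Does the energy of \eqref{1.2} decay algebraically? If $b_i=0$ for $i\neq1$, so that the damping is simply interrupted, what is the exact exponent?
\end{exam}

\begin{exam}\label{ex-2}
Let $\eta_t\in\{-1,1\}$ change sign at rate one, and consider the oscillators
\begin{equation}\label{1.3}
u_n'=\ii nu_n+\eta_t\psi(n)v_n,\qquad v_n'=\ii nv_n-\eta_t\psi(n)u_n-\psi(n)v_n,\qquad n\geq3,
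\end{equation}
in $\ell^2\oplus\ell^2$, where $\psi(n)=n^{-2/\gamma}/\log n$. The two regimes are unitarily equivalent, and both have order $\gamma$. Does the switched system have order $\gamma$ too?
\end{exam}

Theorems \ref{t-main} and \ref{t-sharp} settle the general question. Consider all finite families satisfying (A1)--(A3) which contain a regime of order $\gamma>0$, and all irreducible $Q$. The smallest order that \eqref{1.1} can have is exactly
\begin{equation}\label{1.4}
\gamma/2\quad\text{if }\gamma>2,\qquad\qquad 0\quad\text{if }\gamma\leq2 .
\end{equation}
For $\gamma\leq2$ the solution may fail to tend to zero, even if every regime has order $\gamma$. The positive part holds in a stronger form. If some open-loop switching rule with $O(t)$ expected switches up to time $t$ achieves an order $\gamma>2$, then every irreducible Markov chain achieves at least $\gamma/2$. Without (A3), a regime of infinite order does not guarantee any positive order.

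Here is a heuristic explanation of \eqref{1.4}. A regime of order $\gamma$ damps the frequency $s$ in time $s^{2/\gamma}$. Random switching may turn a directed motion into a diffusive one, and then needs time $s^{4/\gamma}$. The switching also drives the frequency up, to about $\sqrt t$ at time $t$. Thus the system produces its own time-dependent dissipation rate $t^{-2/\gamma}$, and $\gamma=2$ is the borderline for the divergence condition in \cite{LS}.

The proof compares the conditional covariance operators of $X_t$ given $\La_t=i$. An entropy estimate shows that they are close to each other most of the time. This allows us to follow any prescribed switching rule for a time of about $\sqrt t$, and it also limits the growth of the frequency. The idea that slow growth of entropy forces almost invariance comes from random walks on groups and graphs \cite{KV,BDKY}. The equation for the covariance operators is classical \cite{CFT,Pi}, and diffusive energy growth under Markovian forcing was established for a Schr\"odinger equation in \cite{EKS}.

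In Section 2 we prove three lemmas and deduce Theorem \ref{t-main}. We then construct the examples of Theorem \ref{t-sharp}. Finally we turn to stabilization by a randomly interrupted feedback, as proposed in \cite{LS}. Theorem \ref{t-feed} shows that, when the regimes differ only by bounded nonnegative damping terms, the switched and the averaged system have the same regularly varying decay rates for every irreducible $Q$.

\section{Stability of regime-switching contraction semigroups}

Conditions (A1) and (A2) are in force throughout. For a probability vector $\mu$ on $\S$ put $A_\mu=\sum_i\mu_iA_i$. This operator is dissipative and is a bounded perturbation of $A_1$, so it generates a contraction semigroup. As in \cite{LS}, the order of decay is defined by an upper limit.

\begin{defn}\label{d-1}
A switching rule is a right-continuous, piecewise constant, possibly random function $(\xi_t)$ with values in the probability vectors on $\S$, whose number $n_t$ of jumps in $(0,t]$ satisfies $\E n_t\leq C(1+t)$. It does not depend on the initial value. Let $U_\xi(t)$ be the solution operator of $\d X_t=A_{\xi_t}X_t\d t$, and set
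\[
\cE_\xi(t)=\sup_{\|x\|_\cD\leq1}\E\|U_\xi(t)x\|^2,\qquad
\gamma(\xi)=-\limsup_{t\ra\infty}\frac{\log\cE_\xi(t)}{\log t}\in[0,\infty].
\]
We call $\gamma(\xi)$ the order of $\xi$. For a single semigroup $\e^{tA}$ we write $\cE_A$ and $\gamma(A)$. For the stationary chain with matrix $Q$ we write $\cE_Q$ and $\gamma(Q)$.
\end{defn}

All chains below are stationary. This is no restriction for the upper bounds, since conditioning on $\La_0=i$ increases an expectation by a factor of at most $1/\pi_i$. The letters $C,c$ denote positive constants which may change from line to line. They may depend on the generators, on $Q$, on $\xi$ and on the exponents, but not on $x$, on time, or on the parameters $T$ and $R$ below. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Hilbert--Schmidt norm, and $u\otimes v$ for the operator $\langle\cdot,v\rangle u$.

Fix $x$ with $\|x\|_\cD\leq1$, and let $(X_t)$ solve \eqref{1.1}. The norm $\|X_t\|$ is nonincreasing. The quantity $\|A_{\La_t}X_t\|$ is nonincreasing between jumps, and grows by at most $C$ at a jump. Hence $t\mapsto X_t$ is continuous in $\cD$, and
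\begin{equation}\label{rough}
\E\sup_{s\leq t}\|X_s\|_\cD^2\leq C(1+t)^2 .
\end{equation}
Define
\[
E(t)=\E\|X_t\|^2,\qquad \sigma_i(t)=\E[X_t\otimes X_t\,|\,\La_t=i],\qquad \delta_i=\sigma_i-\sigma_1 .
\]
Then $\sigma_i\geq0$, $\Tr\sigma_i\leq1$ and $E=\sum_i\pi_i\Tr\sigma_i$. Write $\sA_i\sigma=A_i\sigma+(A_i\sigma)^*$, and define $\sA_\mu$ likewise. By \eqref{rough} and dominated convergence, each $\sA_i\sigma_j(t)$ is of trace class and is continuous in $t$. The product rule for $\mathbf 1_{\La_t=i}\,X_t\otimes X_t$ gives, in trace norm,
\begin{equation}\label{mom}
\sigma_i'=\sA_i\sigma_i+\sum_j\hat q_{ij}\sigma_j,\qquad \hat q_{ij}=\pi_jq_{ji}/\pi_i .
\end{equation}
Note that $\sum_j\hat q_{ij}=0$ and $\sum_i\pi_i\hat q_{ij}=0$.

In the next three lemmas we assume (A3), fix an exponent $a>0$ and a horizon $T\geq3$, and put $\ell=\log T$.

\begin{lem}\label{l-ent}
There is a continuous function $I\geq0$ on $[0,T]$ such that
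\begin{equation}\label{ent-1}
\int_s^TI(t)\,\d t\leq C\ell\,E(s),\qquad 0\leq s\leq T,
\end{equation}
and such that, for every contraction $Z$ on $\cH$, every $i\in\S$ and every $t\leq T$,
\begin{equation}\label{ent-2}
\|Z\delta_i(t)Z^*\|_1\leq C\big(I(t)\,\E\|ZX_t\|^2\big)^{1/2}+CT^{-a-1}.
\end{equation}
\end{lem}

\begin{proof}
For $\veps>0$, to be chosen later, and $u\geq0$, let
\[
\varphi(u)=(u+\veps)\log(1+u/\veps)-u,\qquad g(u)=\sqrt{u+\veps}-\sqrt\veps .
\]
Then $0\leq\varphi(u)\leq u\log(1+u/\veps)$. From $\log r\geq2(1-r^{-1/2})$ we get
\[
\varphi(u)-\varphi(v)-\varphi'(v)(u-v)\geq(g(u)-g(v))^2 .
\]
Let $\sigma,\rho\geq0$ be trace class operators, with orthonormal eigenbases $(e_k)$, $(e_l')$ and eigenvalues $(u_k)$, $(v_l)$. Multiply the last inequality at $(u_k,v_l)$ by $|\langle e_k,e_l'\rangle|^2$ and sum. With $\Phi(\sigma)=\Tr\varphi(\sigma)$, this gives Klein's inequality in the form
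\begin{equation}\label{klein}
\Phi(\sigma)-\Phi(\rho)-\Tr\big(\varphi'(\rho)(\sigma-\rho)\big)\geq\|g(\sigma)-g(\rho)\|_2^2 .
\end{equation}
In particular, for fixed $\veps$, $\Phi$ is Lipschitz in trace norm on bounded sets of positive operators. The same double sum shows that $\sigma\mapsto g(\sigma)$ is Lipschitz for $\|\cdot\|_2$. Moreover $\Phi(S\sigma S^*)\leq\Phi(\sigma)$ for every contraction $S$. Indeed, $\varphi$ is increasing, and $S\sigma S^*$ has the same nonzero eigenvalues as $\sigma^{1/2}S^*S\sigma^{1/2}\leq\sigma$.

Let $\Psi(t)=\sum_i\pi_i\Phi(\sigma_i(t))$ and $g_i=g(\sigma_i(t))$. For small $h>0$ the matrix $p_{ij}=\mathbf 1_{i=j}+h\hat q_{ij}$ is stochastic and leaves $\pi$ invariant. Put $\rho_i=\sum_jp_{ij}\sigma_j(t)$. By \eqref{mom},
\[
\sigma_i(t+h)=\e^{hA_i}\rho_i(\e^{hA_i})^*+o(h)
\]
in trace norm, so $\Psi(t+h)\leq\sum_i\pi_i\Phi(\rho_i)+o(h)$. Now apply \eqref{klein} to the pairs $(\sigma_j(t),\rho_i)$ and sum with weights $\pi_ip_{ij}$. The linear terms cancel, and $g(\rho_i)\ra g_i$ as $h\ra0$. Therefore
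\[
\limsup_{h\downarrow0}\frac{\Psi(t+h)-\Psi(t)}h\leq-\sum_{i\neq j}\pi_i\hat q_{ij}\|g_j-g_i\|_2^2\leq-cI(t),
\]
where $I(t):=\sum_i\|g_i-g_1\|_2^2$. The last step uses irreducibility, and $c$ depends only on $Q$. Since $\Psi$ and $I$ are continuous and $\Psi\geq0$,
\begin{equation}\label{ent-3}
c\int_s^TI(t)\,\d t\leq\Psi(s)\leq E(s)\log(1+1/\veps).
\end{equation}

For $0\leq u\leq1$ we have $0\leq u-g(u)^2=2\sqrt\veps\,g(u)\leq\min\{u,2\sqrt\veps\}$. Use the bound $2\sqrt\veps$ for the $n$ largest eigenvalues of $\sigma_i$, and the bound $u$ for the others. The sum of the others is at most $\Tr((1-P_n)\sigma_i)$. By (A3) and \eqref{rough},
\[
\|\sigma_i-g_i^2\|_1\leq2n\sqrt\veps+Cn^{-2\kappa}T^2 .
\]
Take $n=\lceil T^{(a+3)/(2\kappa)}\rceil$ and $\veps=(nT^{a+1})^{-2}$. Then the right side is at most $CT^{-a-1}$, and \eqref{ent-3} gives \eqref{ent-1}. Finally,
\[
Z(g_i^2-g_1^2)Z^*=Zg_i(g_i-g_1)Z^*+Z(g_i-g_1)(Zg_1)^*,
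\]
and $\|Zg_j\|_2^2\leq\Tr(Z\sigma_jZ^*)\leq C\,\E\|ZX_t\|^2$. This proves \eqref{ent-2}.
\end{proof}

A non-uniform decay estimate can only be applied to a state whose regularity is under control, and \eqref{rough} is too crude for this. For $R\geq1$ let
\[
J_R=R(R-A_1)^{-1},\qquad Z_R=J_R-1=A_1(R-A_1)^{-1}.
\]
Both are contractions, because $\|(R-A_1)y\|^2\geq R^2\|y\|^2+\|A_1y\|^2$. Let $R_*$ be the power of two in $[T^a,2T^a)$, and put
\[
M(t)=1+\sup_{s\leq t}\ \max_{R\in\{1,2,4,\ldots,R_*\}}R^2\,\E\|Z_RX_s\|^2,\qquad
\widehat E(t)=1+\int_0^tE(s)\,\d s .
\]

\begin{lem}\label{l-freq}
For $0\leq t\leq T$ we have $M(t)\leq C\ell^6\widehat E(t)$.
\end{lem}

\begin{proof}
Fix $R\in\{1,2,4,\ldots,R_*\}$, and write $J=J_R$, $Z=Z_R$ and $Z_{(i)}=A_i(R-A_i)^{-1}$. By the resolvent identity and (A2),
\[
Z_{(i)}^2=Z^2+R^{-1}L_i,\qquad \|L_i\|\leq C .
\]
Let $W_i=(Z_{(i)}^2)^*Z_{(i)}^2$ and $h(t)=\sum_i\pi_i\Tr(W_i\sigma_i(t))$. Then
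\[
h(0)\leq CR^{-2},\qquad \E\|Z^2X_t\|^2\leq2h(t)+CR^{-2}.
\]
The operator $Z_{(i)}$ commutes with the dissipative operator $A_i$, so $\Tr(W_i\sA_i\sigma_i)\leq0$. The matrix $(\pi_i\hat q_{ij})$ has zero row and column sums. Hence \eqref{mom} gives
\begin{equation}\label{h-der}
\begin{split}
h'&\leq\sum_{i,j}\pi_i\hat q_{ij}\Tr\big((W_i-W_1)\delta_j\big)\\
&\leq\frac2R\sum_{i,j}\pi_i\hat q_{ij}\re\Tr\big(L_i\,\delta_jZ^{*2}\big)+\frac{CE}{R^2}.
\end{split}
\end{equation}

To use \eqref{ent-2} we need a factor $Z$ on each side of $\delta_j$. Since $JA_1=RZ$ on $\cD$ and $J=1+Z$,
\[
R^{-1}J(\sA_1\delta_j)J^*=Z\delta_jJ^*+J\delta_jZ^*=Z\delta_j+\delta_jZ^*+2Z\delta_jZ^* .
\]
Multiplying on the right by $Z^*$, we obtain
\[
\delta_jZ^{*2}=R^{-1}J(\sA_1\delta_j)J^*Z^*-Z\delta_jZ^*(1+2Z^*).
\]
By \eqref{mom} and (A2), $\|\sA_1\delta_j-\delta_j'\|_1\leq CE$. Also $\|\delta_j\|_1\leq2$. Integration in time therefore yields
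\[
\Big\|\int_0^s\delta_jZ^{*2}\,\d r\Big\|_1\leq\frac CR\widehat E(s)+3\int_0^s\|Z\delta_jZ^*\|_1\,\d r .
\]
Integrate \eqref{h-der} and insert this bound. Then use \eqref{ent-2} and $R\,T\cdot T^{-a-1}\leq2$. For $s\leq t$ we find
\begin{equation}\label{second}
R^2\,\E\|Z_R^2X_s\|^2\leq C\widehat E(t)+C\sqrt{M(t)}\int_0^t\sqrt{I(r)}\,\d r .
\end{equation}

We return from $Z_R^2$ to $Z_R$ as in Marchaud's inequality of approximation theory. A direct computation gives
\[
2RZ_{2R}-RZ_R=-\tfrac12R(1-Z_{2R})Z_R^2 ,
\]
so that $2R\|Z_{2R}y\|\leq R\|Z_Ry\|+R\|Z_R^2y\|$. Sum this over the at most $C\ell$ values of $R$, starting from $\|Z_1y\|\leq\|y\|$. By Minkowski's inequality, $M(t)$ is at most $C\ell^2$ times the right side of \eqref{second}. Since $M(t)$ is finite, it follows that
\[
M(t)\leq C\ell^2\widehat E(t)+C\ell^4\Big(\int_0^t\sqrt{I(r)}\,\d r\Big)^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{ent-1},
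\[
\Big(\int_0^t\sqrt{I}\,\d r\Big)^2\leq C\ell\int_0^t(1+r)I\,\d r
=C\ell\Big(\int_0^tI\,\d r+\int_0^t\!\!\int_s^tI\,\d r\,\d s\Big)\leq C\ell^2\widehat E(t).
\]
The lemma follows.
\end{proof}

The third lemma transfers decay from an arbitrary switching rule to the Markov chain.

\begin{lem}\label{l-sim}
Suppose that a switching rule $\xi$ satisfies $\cE_\xi(\tau)\leq C\tau^{-2a}$ for $\tau\geq1$. Then there are constants $C,C_1$ such that, for $t\leq T$ and $1\leq\tau\leq t/4$,
\begin{equation}\label{sim}
E(t)\leq C\tau^{-2a}M(t)+C_1\tau\sqrt{\ell/t}\;E(t/2)+CT^{-a}.
\end{equation}
\end{lem}

\begin{proof}
Take $\xi$ independent of $\La$, and first fix one of its paths, with jump times $u_k\in(0,\tau]$. Put $d(s)=\sum_i\|\delta_i(s)\|_1$. For $r\in[t/2,3t/4]$ define
\[
\rho(u)=\sum_i\xi_u(i)\,\sigma_i(r+u),\qquad 0\leq u\leq\tau .
\]
Consider an interval on which $\xi_u=\mu$. By \eqref{mom} and $\sum_i\mu_i(A_i-A_\mu)=0$,
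\[
\rho'-\sA_\mu\rho=\sum_i\mu_i\Big((A_i-A_\mu)\delta_i+\delta_i(A_i-A_\mu)^*+\sum_j\hat q_{ij}\delta_j\Big),
\]
and this has trace norm at most $Cd(r+u)$. The jump of $\rho$ at $u_k$ has trace norm at most $d(r+u_k)$. Moreover $E(t)\leq E(r+\tau)\leq\Tr\rho(\tau)+d(r+\tau)$. All the propagators are contractions, so Duhamel's formula gives
\begin{equation}\label{duh}
E(t)\leq\Tr\big(U_\xi(\tau)\rho(0)U_\xi(\tau)^*\big)+C\int_0^\tau d(r+u)\,\d u+\sum_kd(r+u_k)+d(r+\tau).
\end{equation}

We average \eqref{duh} over $\xi$ and over $r\in[t/2,3t/4]$. For the first term use $\rho(0)\leq C\,\E[X_r\otimes X_r]$ and the decomposition $y=J_{R_*}y-Z_{R_*}y$, in which $\|J_{R_*}y\|_\cD\leq\|y\|+R_*\|Z_{R_*}y\|$. The average of this term over $\xi$ is at most
\[
C\,\E\|U_\xi(\tau)X_r\|^2\leq C(\tau^{-2a}+R_*^{-2})M(t)\leq C\tau^{-2a}M(t).
\]
For every fixed $u\in[0,\tau]$, the average of $d(r+u)$ over $r$ is at most
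\[
\frac4t\int_{t/2}^td(s)\,\d s\leq C\Big(\frac{E(t/2)}t\int_{t/2}^tI(s)\,\d s\Big)^{1/2}+CT^{-a-1}
\leq C\sqrt{\ell/t}\;E(t/2)+CT^{-a-1},
\]
by Lemma \ref{l-ent} with $Z=1$. The terms of this type in \eqref{duh} have expected total weight at most $C\tau+\E n_\tau+1\leq C\tau$. This proves \eqref{sim}.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{t-main}
Assume {\rm(A1)--(A3)}. Suppose that some switching rule $\xi$, for instance a single regime, satisfies $\cE_\xi(t)=O(t^{-\gamma})$ with $\gamma>2$. Then for every irreducible $Q$ there is a constant $C$ such that
\begin{equation}\label{main}
\E\|X_t\|^2\leq C\,t^{-\gamma/2}(\log t)^{\beta}\,\|x\|_\cD^2,\qquad t\geq3,\ x\in\cD,
\end{equation}
where $\beta$ depends only on $\gamma$. Moreover, for $x\in\cD$,
\[
\limsup_{t\ra\infty}\frac{\log\|X_t\|^2}{\log t}\leq-\frac\gamma2\quad\text{a.s.},
\]
and $X_t\ra0$ a.s.\ for every $x\in\cH$. In particular, $\gamma(Q)\geq\gamma(\xi)/2$ whenever $\gamma(\xi)>2$.
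\end{thm}

\begin{proof}
Let $\|x\|_\cD\leq1$, $a=\gamma/2>1$ and $T\geq3$. We claim that
\begin{equation}\label{rec}
E(t)\leq2^{-a-1}E(t/2)+C(\ell/t)^aM(t),\qquad 0<t\leq T.
\end{equation}
Put $\tau=c_0\sqrt{t/\ell}$ with $c_0=\min\{1/4,\,2^{-a-1}/C_1\}$. If $\tau\geq1$, then $t\geq\ell\geq1$ and $\tau\leq t/4$, so \eqref{rec} follows from Lemma \ref{l-sim}. If $\tau<1$, then $\ell/t>c_0^2$, and \eqref{rec} follows from $E\leq1\leq M$.

Let $K(t)=\sup_{s\leq t}s^aE(s)$. Since $M$ is nondecreasing, \eqref{rec} gives $K(t)\leq\frac12K(t)+C\ell^aM(t)$. Together with Lemma \ref{l-freq}, this yields the closed inequality
\begin{equation}\label{closed}
\widehat E'(t)=E(t)\leq C\ell^{a+6}\,t^{-a}\,\widehat E(t),\qquad 0<t\leq T.
\end{equation}
Here we use $a>1$. With $t_0=\ell^{(a+6)/(a-1)}$ we have $\ell^{a+6}\int_{t_0}^\infty t^{-a}\d t=1/(a-1)$. Also $\widehat E(t_0)\leq1+t_0$. Hence $\widehat E(T)\leq Ct_0$, by Gronwall's inequality if $T>t_0$ and trivially otherwise. Taking $t=T$ in \eqref{closed}, we obtain
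\[
E(T)\leq CT^{-a}(\log T)^{\beta},\qquad \beta=\frac{a(a+6)}{a-1}.
\]
As $T\geq3$ was arbitrary, this is \eqref{main}.

The almost sure bound follows from Markov's inequality and the Borel--Cantelli lemma along $t=2^n$, because $\|X_t\|$ is nonincreasing. Convergence for $x\in\cH$ follows because $\cD$ is dense and the solution operators are contractions. For the last assertion, apply \eqref{main} with any $\gamma\in(2,\gamma(\xi))$.
\end{proof}

For Example \ref{ex-1}, the theorem shows that the mean energy is $O(t^{-1-1/\nu}(\log t)^\beta)$, for all admissible $b_2,\ldots,b_N$ and all irreducible $Q$.

\begin{rem}\label{r-BT}
Let $A$ generate a contraction semigroup on a Hilbert space, and let $\alpha>0$. By \cite{BD,BT}, $\cE_A(t)=O(t^{-2/\alpha})$ holds if and only if
\begin{equation}\label{res}
\ii\R\text{ lies in the resolvent set of }A\quad\text{and}\quad\|(\ii s-A)^{-1}\|=O(|s|^\alpha)\text{ as }|s|\ra\infty .
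\end{equation}
Thus, under (A1)--(A3), if one convex combination $A_\mu$ satisfies \eqref{res} with $\alpha<1$, then $\gamma(Q)\geq1/\alpha$ for every irreducible $Q$. We may also take for $\xi$ another Markov chain. So $\gamma(Q')>2$ for one $Q'$ implies $\gamma(Q)\geq\gamma(Q')/2$ for all irreducible $Q$. In particular, decay faster than every power does not depend on the jump rates.
\end{rem}

\begin{rem}\label{r-noise}
Let $(B_t)$ be a real Brownian motion independent of $(\La_t)$, and let $\varsigma_i\in\R$. The solution of
\[
\d X_t=\big(A_{\La_t}-\tfrac12\varsigma_{\La_t}^2\big)X_t\,\d t+\varsigma_{\La_t}X_t\,\d B_t
\]
is the solution of \eqref{1.1} multiplied by $\exp(\int_0^t\varsigma_{\La_s}\d B_s-\int_0^t\varsigma_{\La_s}^2\d s)$. Given $\La$, the square of this factor has mean one. Hence all our mean square statements hold for this regime-switching diffusion too.
\end{rem}

We next show that Theorem \ref{t-main} cannot be improved. Two lemmas are needed. The first generalizes Example \ref{ex-2}.

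Let $(H_j)$ be a finite family of self-adjoint operators on a Hilbert space $\cK$, with a common domain and bounded differences. Assume that $H_j\geq3$, and that the spectrum of $H_j$ meets $[\lambda,\lambda+10]$ for every $\lambda\geq3$. For $\gamma,\vartheta>0$ and $\eta=\pm1$ define, on $\cH=\cK\otimes\C^2$,
\begin{equation}\label{double}
A_{j,\eta}=\ii H_j\otimes1+\psi(H_j)\otimes\begin{pmatrix}0&\eta\\-\eta&-1\end{pmatrix},\qquad
\psi(\lambda)=\frac{\vartheta\,\lambda^{-2/\gamma}}{\log\lambda}.
\end{equation}
These operators satisfy (A1) and (A2). Let $\La_t=(\Theta_t,\eta_t)$, where $(\Theta_t)$ is an irreducible chain on the indices $j$, and $(\eta_t)$ is independent of it and changes sign at rate one.

\begin{lem}\label{l-double}
Every regime in \eqref{double} has order exactly $\gamma$. Let $y$ be a unit vector in the domain of the $H_j$, let $X_0=(y,0)$, and let $Y'=\ii H_{\Theta_t}Y$, $Y_0=y$. Then
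\begin{equation}\label{lower}
\big(\E\|X_t\|^2\big)^{1/2}\geq1-\frac12\Big(\E\int_0^t\|\psi(H_{\Theta_s})Y_s\|^2\,\d s\Big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
The matrix in \eqref{double} has the eigenvalues $(-1\pm\ii\sqrt3)/2$. By the spectral theorem, $\cE_{A_{j,\eta}}(t)$ is comparable to the supremum of $\lambda^{-2}\e^{-t\psi(\lambda)}$ over the spectrum of $H_j$. This supremum is $t^{-\gamma+o(1)}$.

Write $X_t=(u_t,v_t)$ and $\psi_t=\psi(H_{\Theta_t})$. Let $\bar u_t$ and $\bar v_t$ be the conditional expectations of $u_t$ and of $\eta_tv_t$, given the path of $\Theta$. Since $\eta_t+2\int_0^t\eta_s\d s$ is a martingale and $\eta_t^2=1$,
\[
\bar u'=\ii H_{\Theta_t}\bar u+\psi_t\bar v,\qquad
\bar v'=\ii H_{\Theta_t}\bar v-\psi_t\bar u-(\psi_t+2)\bar v .
\]
Consequently
\[
\frac{\d}{\d t}\big(\|\bar u-Y\|^2+\|\bar v\|^2\big)
=-2\re\langle\psi_tY,\bar v\rangle-2\langle(\psi_t+2)\bar v,\bar v\rangle\leq\tfrac14\|\psi_tY\|^2 .
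\]
Now \eqref{lower} follows from $\|Y_t\|=1$ and $\E\|X_t\|^2\geq\E\|\bar u_t\|^2$.
\end{proof}

The second lemma constructs Lyapunov functions for $(Y_t)$ by the perturbed test function method (cf.\ \cite{Ku}). Let $H$ be self-adjoint. Let $S_1,S_2,S_3$ be bounded operators which, together with their adjoints, preserve the domain of $H$, and suppose that $[H,S_k]=\omega S_k$ with $\omega\in\R$. For the nine indices $j=(k,\zeta)$, with $k\in\{1,2,3\}$ and $\zeta^3=1$, put
\[
V_j=\zeta S_k+\bar\zeta S_k^*,\qquad H_j=H+V_j .
\]
Let $(\Theta_t)$ jump from each index to each other index at rate $q/9$, and let $Y'=\ii H_{\Theta_t}Y$ with $Y_0$ in the domain of $H$. Let $f$ be a bounded self-adjoint operator commuting with $H$. Define $C_k=[f,S_k]$ and
\[
G_j=\frac{\ii\zeta}{q+\ii\omega}\,C_k+\text{adj.},\qquad K_j=\ii[G_j,V_j],\qquad F_j=f+G_j+q^{-1}K_j ,
\]
where ``adj.'' stands for the adjoint of the preceding expression. Expanding the commutator gives
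\begin{equation}\label{K}
K_j=\frac1{q+\ii\omega}\big([S_k^*,C_k]+\zeta^2[S_k,C_k]\big)+\text{adj.}
\end{equation}

\begin{lem}\label{l-corr}
If $\Gamma f:=\sum_k[S_k^*,C_k]$ is self-adjoint, then
\begin{equation}\label{corr}
\frac{\d}{\d t}\E\langle F_{\Theta_t}Y_t,Y_t\rangle=\E\langle O_{\Theta_t}Y_t,Y_t\rangle,\qquad
O_j=\frac{2q}{3(q^2+\omega^2)}\,\Gamma f+\frac{\ii}q[K_j,H_j].
\end{equation}
\end{lem}

\begin{proof}
The operators $F_j$ are polynomials in $f$, $S_k$ and $S_k^*$, so their commutators with $H$ are bounded. Let a bar denote the average over $j$. By Dynkin's formula, the first identity holds with $O_j=\ii[F_j,H_j]+q(\bar F-F_j)$. From $[H,C_k]=\omega C_k$ we get
\[
\ii[f,V_j]+\ii[G_j,H]-qG_j=0 .
\]
Also $\bar G=0$, since $\sum\zeta=0$. Hence $O_j=\bar K+\ii q^{-1}[K_j,H_j]$. The value of $\bar K$ follows from \eqref{K} and $\sum\zeta^2=0$.
\end{proof}

\begin{thm}\label{t-sharp}
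\begin{itemize}
\item[{\rm(i)}] For every $\gamma>2$ there are two generators satisfying {\rm(A1)--(A3)}, both of order $\gamma$, and an irreducible $Q$ with $\gamma(Q)=\gamma/2$.
\item[{\rm(ii)}] For every $\gamma\in(0,2]$ there are finitely many generators satisfying {\rm(A1)--(A3)}, all of order $\gamma$, an irreducible $Q$, and a unit vector $x\in\cD$ such that $\E\|X_t\|^2\geq1/4$ for all $t\geq0$.
\item[{\rm(iii)}] There are finitely many generators satisfying {\rm(A1)} and {\rm(A2)}, one of which has infinite order, and an irreducible $Q$ with $\gamma(Q)=0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Example \ref{ex-2} is \eqref{double} with $\vartheta=1$ and the single operator $He_n=ne_n$, $n\geq3$. It satisfies (A3). Apply \eqref{lower} with $y=e_n$ at the time $t_n=\psi(n)^{-2}=n^{4/\gamma+o(1)}$. This gives $\cE_Q(t_n)\geq cn^{-2}$, so $\gamma(Q)\leq\gamma/2$. The reverse inequality is Theorem \ref{t-main}.

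(ii) The idea is to make the frequency perform a transient random walk. Let $\cK=\ell^2(\mathbb N_0^3)$, let $1_k$ be the $k$-th unit vector of $\mathbb Z^3$, and put
\[
S_ke_n=e_{n+1_k},\qquad He_n=(n_1+n_2+n_3+5)e_n .
\]
Then $\omega=1$. Since $\|V_j\|\leq2$, the nine operators $H_j$ meet the assumptions of Lemma \ref{l-double}. The eighteen generators \eqref{double} satisfy (A3) with $\kappa=1/3$.

For $z\in\R^3$ let $r=(r_0^2+|z|^2)^{1/2}$ and $\phi(z)=1/\log r$, where $\log r_0\geq4$. Then
\[
\Delta\phi=\frac1{r^2\log^2r}\Big(-3+\frac{|z|^2}{r^2}\Big(2+\frac2{\log r}\Big)\Big)\leq-\frac1{2r^2\log^2r}.
\]
The derivatives of $\phi$ of order $m=2,3$ are $O(r^{-m}\log^{-2}r)$, uniformly in $r_0$. For $n\in\mathbb Z^3$, let $f(n)$ and $w(n)$ be the values of $\phi$ and of $(r\log r)^{-2}$ at $n+(\frac12,\frac12,\frac12)$. Put $\Delta_kf(n)=f(n+1_k)-2f(n)+f(n-1_k)$. By Taylor's formula we can fix $r_0$ so large that
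\[
\sum_k\Delta_kf\leq-w/4,\qquad |\Delta_kf|\leq Cw .
\]
Regard $f$ and $w$ as diagonal operators on $\cK$. Since $f(n-1_k)=f(n)$ when $n_k=0$, we have for all $n\in\mathbb N_0^3$
\[
[S_k^*,C_k]e_n=\Delta_kf(n)\,e_n,\qquad [S_k,C_k]e_n=-\Delta_kf(n+1_k)\,e_{n+2\cdot1_k}.
\]
Thus $\Gamma f\leq-w/4$. By \eqref{K}, the matrix entry of $[K_j,H_j]$ at $(n,n')$ vanishes for $|n-n'|>3$, and is at most $Cw(n)/q$ in modulus otherwise. Neighbouring values of $w$ are comparable, so $\ii[K_j,H_j]\leq Cw/q$, with $C$ independent of $q$. Fix $q$ so large that $O_j\leq-cw$ for all $j$. The $F_j$ are bounded, so \eqref{corr} gives, for $Y_0=e_0$,
\begin{equation}\label{trans}
\E\int_0^\infty\langle wY_t,Y_t\rangle\,\d t<\infty .
\end{equation}

It remains to compare $\psi(H_j)^2$ with $w$. Since $V_j$ preserves the domain of $H$, the invertible operators $H_j^2$ and $H^2$ have the same domain. Hence $\|H^2y\|\leq C\|H_j^2y\|$, and so $(H_j^4+s^4)^{-1}\leq C(H^4+s^4)^{-1}$ for all $s>0$. For $\lambda\geq3$, the function $(\lambda\log\lambda)^{-2}$ is comparable to
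\[
\int_2^\infty\frac{s\,\d s}{(\lambda^4+s^4)\log^2s}.
\]
Using $\gamma\leq2$, we conclude that
\[
\psi(H_j)^2\leq\vartheta^2(H_j\log H_j)^{-2}\leq C\vartheta^2(H\log H)^{-2}\leq C\vartheta^2w .
\]
By \eqref{trans}, we can choose $\vartheta$ so small that the expectation on the right of \eqref{lower} is at most one for all $t$. This proves (ii).

(iii) Let $s_1,s_2$ be isometries of $\ell^2$ with $s_1s_1^*+s_2s_2^*=1$, and let $s_3=1$. For $L\geq1$ let $S$ be the shift on $\C^{L+1}$, with $Se_z=e_{z+1}$ for $0\leq z<L$ and $Se_L=0$. On $\cK_L=\C^{L+1}\otimes\ell^2$ apply Lemma \ref{l-corr} with $H=0$, $\omega=0$, $S_k=S\otimes s_k^*$ and $f(z)=(5/4)^z$. The constants in this part do not depend on $L$. Since $\sum_ks_ks_k^*=2$ and $\sum_ks_k^*s_k=3$,
\[
\Gamma f(z)=2\big(f(z+1)-f(z)\big)\mathbf 1_{z<L}-3\big(f(z)-f(z-1)\big)\mathbf 1_{z>0}\leq1-\frac{f(z)}{10}.
\]
The blocks of $G_j$, $K_j$ and $[K_j,V_j]$ at $(z,z')$ vanish for $|z-z'|>3$, and have norm at most $Cf(z)/q$ otherwise. So we can fix $q$, independently of $L$, such that $0\leq F_j\leq2f$ and $O_j\leq1-cf$. Let $Y_0$ be a unit vector supported at $z=0$, and let $P$ be the projection onto the level $z=L$. By \eqref{corr},
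\[
\E\int_0^t\|PY_s\|^2\,\d s\leq C(1+t)(4/5)^L .
\]
Put $A_j^L=\ii V_j-P$, and let $X'=A^L_{\Theta_t}X$, $X_0=Y_0$. Then
\[
\frac{\d}{\d t}\|X-Y\|^2=-2\re\langle PX,X-Y\rangle\leq\tfrac12\|PY\|^2 .
\]
Hence $\E\|X_t\|^2\geq1/4$ at $t=(6/5)^L$, for all large $L$.

Now consider the regime $j_0=(3,1)$, in which $V_{j_0}=(S+S^*)\otimes1$. The eigenvalues $2\cos\frac{\pi l}{L+2}$, $1\leq l\leq L+1$, of $S+S^*$ have gaps at least $cL^{-2}$. The last coordinates of the normalized eigenvectors have modulus at least $cL^{-3/2}$. Ingham's inequality \cite{In} states that $\int_0^\tau|\sum_la_l\e^{\ii\lambda_lt}|^2\d t\geq c\tau\sum_l|a_l|^2$ if the real numbers $\lambda_l$ have gaps at least $4\pi/\tau$. With $\tau=CL^2$, this inequality and Duhamel's formula give
\begin{align*}
cL^{-1}\|y\|^2\leq\int_0^\tau\|P\e^{\ii tV_{j_0}}y\|^2\d t
&\leq2(1+\tau^2)\int_0^\tau\|P\e^{tA_{j_0}^L}y\|^2\d t\\
&=(1+\tau^2)\big(\|y\|^2-\|\e^{\tau A_{j_0}^L}y\|^2\big).
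\end{align*}
Therefore $\|\e^{tA_{j_0}^L}\|^2\leq C\e^{-ct/L^7}$.

Finally let $A_j=\bigoplus_L(\ii\e^{\sqrt L}+A_j^L)$ on $\bigoplus_L\cK_L$. Conditions (A1) and (A2) hold, and
\[
\cE_{A_{j_0}}(t)\leq C\sup_L\e^{-2\sqrt L-ct/L^7}\leq C\e^{-ct^{1/15}},\qquad
\cE_Q\big((6/5)^L\big)\geq c\,\e^{-2\sqrt L}
\]
for large $L$. Thus $\gamma(A_{j_0})=\infty$ and $\gamma(Q)=0$.
\end{proof}

Theorems \ref{t-main} and \ref{t-sharp} together prove \eqref{1.4}. They also answer the question in Example \ref{ex-2}: for $\gamma>2$, exactly half of the order is lost.

We finish with the stabilization problem. Li and Shao \cite{LS} proposed to apply a feedback only while an independent Markov chain is in a given state, so that no observation is needed during the rest of the time. For a dissipative equation $\d X_t=A_0X_t\d t$ this leads to
\begin{equation}\label{feed}
\d X_t=(A_0-D_{\La_t})X_t\,\d t,
\end{equation}
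where the $D_i$ are nonnegative operators, some of which may vanish. Interruptions can be harmful in infinite dimensions. A periodically interrupted damping may leave a vibration of a string undamped, although the uninterrupted damping gives exponential decay \cite[Example 2.1]{HST}. The next theorem shows that Markovian interruptions leave algebraic rates unchanged. Recall that $\lambda$ is regularly varying of index $\varrho$ if $\lambda(ut)/\lambda(t)\ra u^\varrho$ as $t\ra\infty$ for every $u>0$. Powers of $t$ and of $\log t$ are examples.

\begin{thm}\label{t-feed}
Let $A_0$ generate a contraction semigroup on $\cH$, and let $A_i=A_0-D_i$ with bounded self-adjoint $D_i\geq0$. Let $A=A_0-\sum_i\mu_iD_i$ with arbitrary weights $\mu_i>0$. Then, for every irreducible $Q$ and every positive regularly varying function $\lambda(t)\uparrow\infty$,
\[
\cE_Q(t)=O\big(1/\lambda(t)\big)\quad\Longleftrightarrow\quad\cE_A(t)=O\big(1/\lambda(t)\big).
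\]
In particular, $\gamma(Q)=\gamma(A)$ does not depend on $Q$. For $\alpha>0$, $\cE_Q(t)=O(t^{-2/\alpha})$ holds if and only if $A$ satisfies \eqref{res}.
\end{thm}

\begin{proof}
Put $B=(\sum_i\mu_iD_i)^{1/2}$, so that $A=A_0-B^2$ and $|\langle D_iu,v\rangle|\leq C\|Bu\|\|Bv\|$. For the solution of \eqref{feed} with $X_0=x\in\cD$, let $E(t)=\E\|X_t\|^2$ and $b(t)=\E\|BX_t\|^2$.

\emph{Step 1.} We show that, for integers $0\leq s<t$,
\begin{equation}\label{obs}
\int_{s+1}^tb(u)\,\d u\leq C\big(E(s)-E(t)\big),\qquad\text{and hence}\quad\int_0^\infty b(u)\,\d u\leq C\|x\|^2 .
\end{equation}
As in \cite{Ha} and \cite[Lemma 2.1]{HST}, we compare with the free motion $Y_u=\e^{uA_0}X_r$, $0\leq u\leq2$. We have
\[
d_r:=\|X_r\|^2-\|X_{r+2}\|^2\geq2\int_r^{r+2}\langle D_{\La_u}X_u,X_u\rangle\,\d u,
\]
so Duhamel's formula gives $\|X_{r+u}-Y_u\|^2\leq Cd_r$. The vector $Y_u$ is determined by the past up to time $r$. For $u\in[1,2]$, all transition probabilities of the chain over time $u$ are bounded below. Therefore $\E\|BY_u\|^2\leq C\,\E\langle D_{\La_{r+u}}Y_u,Y_u\rangle$, and so
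\[
b(r+u)\leq C\,\E\langle D_{\La_{r+u}}X_{r+u},X_{r+u}\rangle+C\,\E d_r .
\]
Integrating over $u\in[1,2]$, we get $\int_{r+1}^{r+2}b\,\d u\leq C(E(r)-E(r+2))$. Summation over $r=s,\ldots,t-2$ proves \eqref{obs}.

\emph{Step 2.} We show that the switching does not drive the frequency up:
\begin{equation}\label{reg}
\sup_{t\geq0}\E\|X_t\|_\cD^2\leq C\|x\|_\cD^2 .
\end{equation}
The quantity $\|A_{\La_t}X_t\|^2$ is nonincreasing between jumps. At a jump from $i$ to $j$ it changes by
\[
2\re\langle A_iX_t,(D_i-D_j)X_t\rangle+\|(D_i-D_j)X_t\|^2 .
\]
Let $W_i=\sum_jq_{ij}(D_i-D_j)$. Compensating the jumps, which \eqref{rough} permits, we obtain
\[
\E\|A_{\La_t}X_t\|^2\leq C\|x\|_\cD^2+C\int_0^tb(u)\,\d u+\E\int_0^t2\re\langle A_{\La_u}X_u,W_{\La_u}X_u\rangle\,\d u .
\]
The $W_i$ are self-adjoint. By Dynkin's formula, the last term therefore equals
\[
\Big[\E\langle W_{\La_u}X_u,X_u\rangle\Big]_{u=0}^{u=t}-\E\int_0^t\sum_jq_{\La_uj}\langle W_jX_u,X_u\rangle\,\d u,
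\]
which is at most $C\|x\|^2+C\int_0^tb\,\d u$. Now \eqref{reg} follows from \eqref{obs}.

\emph{Step 3.} Let $\|x\|_\cD\leq1$, and let $0\leq s<t$ be integers. The difference $\chi_u=X_u-\e^{(u-s-1)A}X_{s+1}$, $u\geq s+1$, solves $\chi'=A\chi+(B^2-D_{\La_u})X$. Hence
\[
\frac{\d}{\d u}\|\chi\|^2\leq-2\|B\chi\|^2+C\|BX\|\|B\chi\|\leq C\|BX\|^2 .
\]
By \eqref{obs} and \eqref{reg}, $E(t)\leq C\cE_A(t-s-1)+C(E(s)-E(t))$. Move the last term to the left and take the supremum over $x$. For some $\theta<1$ this gives
\begin{equation}\label{hole-1}
\cE_Q(t)\leq\theta\,\cE_Q(s)+C\,\cE_A(t-s-1).
\end{equation}

\emph{Step 4.} For the converse, put $m(u)=\|\e^{uA}x\|^2$ and $y=\e^{sA}x$, so that $\|y\|_\cD\leq C$. Let $(X_u)$ now solve \eqref{feed} with $X_0=y$, and let $Y_u=\e^{uA}y$. Then
\[
\frac{\d}{\d u}\|X-Y\|^2\leq2\re\langle B^2Y-D_{\La_u}X,X-Y\rangle\leq C\|BX\|\|BY\| .
\]
We have $2\int_0^{t-s}\|BY_u\|^2\d u\leq m(s)-m(t)$, and \eqref{obs} gives $\E\int_0^\infty\|BX_u\|^2\d u\leq Cm(s)$. Therefore
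\begin{align*}
m(t)&\leq C\cE_Q(t-s)+C\sqrt{m(s)\big(m(s)-m(t)\big)}\\
&\leq C\cE_Q(t-s)+\tfrac12m(s)+C\big(m(s)-m(t)\big).
\end{align*}
Since $\cE_Q$ is nonincreasing, we obtain, again for some $\theta<1$,
\begin{equation}\label{hole-2}
\cE_A(t)\leq\theta\,\cE_A(s)+C\,\cE_Q(t-s-1).
\end{equation}

\emph{Step 5.} Let $\varrho$ be the index of $\lambda$. Choose $\veps\in(0,1)$ and $\theta'$ with $\theta(1-\veps)^{-\varrho}<\theta'<1$, and take $s=\lfloor(1-\veps)t\rfloor$. If $\lambda\cE_A$ is bounded, then \eqref{hole-1} gives
\[
\lambda(t)\cE_Q(t)\leq\theta'\lambda(s)\cE_Q(s)+C
\]
for all large integers $t$. By induction $\lambda\cE_Q$ is bounded on the integers, and then everywhere by monotonicity of $\cE_Q$ and regular variation of $\lambda$. The converse follows in the same way from \eqref{hole-2}. The remaining assertions follow by taking powers for $\lambda$ and using Remark \ref{r-BT}.
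\end{proof}

This answers the second question in Example \ref{ex-1}. If $b_i=0$ for $i\neq1$, then the mean energy of \eqref{1.2} is $O(t^{-2-2/\nu})$, and the exponent is optimal. More generally, take $\S=\{1,2\}$ and $D_1=0$ in \eqref{feed}. The state has to be observed only during the fraction $q_{12}/(q_{12}+q_{21})$ of the time. This fraction can be made as small as we like, and every polynomial or logarithmic decay rate of the uninterrupted feedback $D_2$ is retained, with only a change of the constant.

\end{document}
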